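# No Need to Ask: Lifetime Maximization in Heteroscedastic Linear Bandits With Hidden Satisfaction Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In heteroscedastic linear bandits with reneging, a user leaves at the first outcome below a personal satisfaction level, and the goal is to keep users for as long as possible. The model assumes that every user announces this level. We remove that assumption. Let $\kappa$ be the ratio of the largest to the smallest standard deviation of the outcomes. We prove that hiding the level shortens the expected lifetime by a factor of at most $1+0.484\ln\kappa$, for any number of actions and any length of lifetime. The worst-case factor is $(1+o(1))\ln\kappa/\ln\ln\ln\kappa$. We then give a learning policy, HL-UCB, that attains the optimal worst-case factor on arbitrary levels, up to an additive $\mathcal O\big(d\sqrt{T(\log T)^3}\big)$ over $T$ users in dimension $d$. If the levels come from an arbitrary unknown distribution on a bounded interval, the same policy has $\mathcal O\big(d\sqrt{T(\log T)^3}\big)$ regret against the Bayes-optimal adaptive policy. This rate is optimal up to logarithmic factors.

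## 1. Introduction

One bad experience can end a long relationship. An investor withdraws after a large loss, a cloud customer changes providers after a slow job, and a patient abandons a therapy after a severe side effect. Retention therefore depends on the variability of a service as well as on its average quality (Sriram et al., 2015).

Hsieh et al. (2019) modeled this by *heteroscedastic linear bandits with reneging*. The mean and the variance of an outcome both depend linearly on a context, and a user stays until an outcome falls below the user's satisfaction level. Their policy HR-UCB has $\mathcal O(\sqrt{T(\log T)^3})$ regret in total lifetime, provided that each level is revealed on arrival. Most services never receive such a number. They see the outcomes, and they see when the user leaves.

If all actions have the same variance, the level is irrelevant, because the largest mean is best for everyone. Under heteroscedasticity, a demanding user is best served by a large mean and a tolerant user by a small variance. The wrong choice can shorten the lifetime by an arbitrarily large factor. The level is also hard to learn in time. Survival gives only upper bounds on it, and the first lower bound arrives when the user leaves.

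This raises two questions. How much lifetime must be lost when levels are hidden? And can the best possible behavior be learned without ever observing a level?

**Contributions.**

1. We characterize the lifetimes that can be guaranteed simultaneously to users of different levels, by a linear program (Theorem 1).

2. We determine the price $R(\kappa)$ of a hidden level (Theorem 2). It is at most $1+0.484\ln\kappa$, and it is asymptotic to $\ln\kappa/\ln\ln\ln\kappa$. For example, if the variances differ by a factor of at most 60, one policy with no prior gives every user at least half of the expected lifetime achievable with that user's level known.

3. We show that the Bayes-optimal policy depends only on the worst outcome so far, and that each of its switches lowers the variance (Theorem 3). Near-optimal play requires only the *integrated* distribution function of the levels (Lemma 2).

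4. We give one learning policy that attains the ratio $R(\kappa)$ on arbitrary levels and is Bayes-optimal on i.i.d. levels, in both cases up to $\mathcal O(d\sqrt{T(\log T)^3})$ (Theorem 4). In contrast, policies that keep one action per user lose an unbounded factor for every $\kappa>1$ (Proposition 1).

## 2. Related Work

**Bandits With Abandonment.** The closest work is Hsieh et al. (2019), whose outcome model and two-step regression we adopt. Their Remark 6 treats a known distribution of levels by integrating the index over it. That approach keeps one action per user, and Section 5 shows what this costs when the level persists through a user's life.

Schmit and Johari (2018) place a hidden threshold on the action itself. There a constant policy is optimal, and square-root regret holds under a concavity condition. Rangi et al. (2021) add a patience budget and obtain $\tilde{\mathcal O}(T^{2/3})$ regret. Ben-Porat et al. (2022) show that hidden types call for adaptive policies, and obtain $\tilde{\mathcal O}(\sqrt T)$ regret for two types and two actions. Yang et al. (2022) study abandonment driven by recent experience, and Kanoria et al. (2023) solve a control problem with a safe and a risky service mode. We allow a continuum of hidden types, action sets that change with the user, and levels that follow no distribution.

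**Competitive Analysis.** Universal restarts (Luby et al., 1993) and one-way trading (El-Yaniv et al., 2001) lose a factor logarithmic in the range of the optimum. We borrow from the latter the idea of spending just enough to remain competitive, but our ratio does not depend on that range. For matching with unknown patience, Brubach et al. (2019) show that no constant ratio against an informed benchmark is possible. Describing online policies by a linear program, and implementing a solution by dividing by an availability probability, follows Buchbinder et al. (2014) and Alaei (2014).

**Learning From Threshold Feedback.** Posted pricing against an unrestricted valuation distribution has regret of order $T^{2/3}$ (Kleinberg and Leighton, 2003). With current status data, a distribution function is estimated at a cube-root rate, while smooth functionals of it admit the square-root rate (Groeneboom and Wellner, 1992). Our estimator uses inverse-density weights, as in Lewbel (2000). The new step is to show that optimal policies are regular enough for smooth functionals to suffice.

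## 3. Problem Formulation

Users $t=1,\dots,T$ are served one at a time. User $t$ comes with a finite set $\mathcal X_t$ of contexts in the unit ball of $\mathbb R^d$, one per action. These sets are arbitrary and fixed in advance. In each round the decision maker chooses $x\in\mathcal X_t$ and observes a fresh outcome

$$r\sim\mathcal N\big(\mu(x),\sigma^2(x)\big),\qquad \mu(x)=\theta_*^\top x,\qquad \sigma^2(x)=f(\phi_*^\top x).$$

The parameters are unknown, with $\|\theta_*\|_2\le1$ and $\|\phi_*\|_2\le L$. The function $f$ is known and affine with positive slope. All offered contexts have $\sigma(x)\in[\sigma_{\min},\sigma_{\max}]$ for known positive bounds, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

The lifetime $s_t$ of user $t$ is the index of the first round whose outcome is below the user's level $\beta_t$. The decision maker observes outcomes and departures, but **never observes $\beta_t$**. For the learning results we assume $|\beta_t|\le B$ with $B$ known.

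For a single user, an *instance* is a finite set of actions $a$ with distribution functions $F_a(y)=\Phi((y-\mu_a)/\sigma_a)$, where $\Phi$ is the standard normal distribution function. A policy $\pi$ maps the user's past outcomes to a possibly random action. Let $\ell^\pi(\beta)$ be its expected lifetime at level $\beta$. A decision maker who knows $\beta$ repeats a *best action for $\beta$*, meaning a minimizer of $F_a(\beta)$, and obtains

$$H(\beta)=1/\min_aF_a(\beta).$$

The *price of a hidden level* is

$$R(\kappa)=\sup\ \frac{\int H\,d\nu}{\sup_\pi\int\ell^\pi\,d\nu}.$$

The outer supremum is over all instances with $\max_a\sigma_a\le\kappa\min_a\sigma_a$ and all finitely supported distributions $\nu$ on $\mathbb R$. This definition lets the policy depend on $\nu$. Lemma 1 shows that the same ratio is achievable without knowing $\nu$.

We write $H_t$ and $\ell_t^\pi$ for these quantities in the instance of user $t$. If the levels are i.i.d. with law $\nu$, we define

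$$\mathrm{Regret}_T=\sum_{t=1}^T\sup_\pi\int\ell_t^\pi\,d\nu-\mathbb E\sum_{t=1}^Ts_t.$$

The benchmark knows $\theta_*$, $\phi_*$ and $\nu$, and may adapt arbitrarily during each user's life.

## 4. Algorithms and Results

We first treat one user in a known instance, and then turn to learning.

### 4.1 Achievable Lifetimes

Fix levels $y_0>y_1>\dots>y_N$. A *plan* is an array $n=(n_{j,a})$ of nonnegative numbers such that

$$\sum_{i\le j}\sum_an_{i,a}F_a(y_j)\le1,\qquad j=0,\dots,N.\tag{1}$$

Informally, $n_{j,a}$ is the expected number of plays of $a$ while $y_j$ is the working guess for the level. Constraint (1) says that a user of level $y_j$ can leave only once. Write $n_j=\sum_an_{j,a}$, and $\langle n,u\rangle=\sum_jn_ju_j$ for $u\in\mathbb R^{N+1}$.

A plan defines a policy $\pi(n)$. List the pairs $(j,a)$ with $n_{j,a}>0$ in order of nondecreasing $j$, and set

$$p_{j,a}=1-\sum_{(i,b)\text{ before }(j,a)}n_{i,b}F_b(y_j).$$

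By (1), $p_{j,a}\ge n_{j,a}F_a(y_j)>0$. The policy goes through the list and treats $(j,a)$ as follows.

- If some earlier outcome was below $y_j$, it skips the pair.
- Otherwise, with probability $n_{j,a}F_a(y_j)/p_{j,a}$, it plays $a$ until an outcome falls below $y_j$. With the remaining probability it skips the pair.

After the list ends, it repeats an arbitrary action.

**Theorem 1.** *(a) For every policy $\pi$ there is a plan, with equality throughout (1), such that $\ell^\pi(y_j)=\sum_{i\le j}n_i$ for all $j$.*

*(b) For every plan $n$ and every $\beta\in\mathbb R$, we have $\ell^{\pi(n)}(\beta)\ge\sum_{j:\,y_j\ge\beta}n_j$.*

*Proof.* See Appendix A.1. ∎

A *prior-free plan* is a plan with $\sum_{i\le j}n_i=\gamma H(y_j)$ for all $j$, where $\gamma$ is as large as possible. Finding one is a linear program.

**Lemma 1.** *If $\max_a\sigma_a\le\kappa\min_a\sigma_a$, a prior-free plan has $\gamma\ge1/R(\kappa)$.*

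*Proof.* This follows from the minimax theorem. See Appendix A.2. ∎

Since $H$ is continuous, a fine grid gives a single policy with $\ell^\pi\ge H/(R(\kappa)+\epsilon)$ on any prescribed bounded interval.

### 4.2 The Price of a Hidden Level

**Theorem 2.** *For every $\kappa\ge1$,*

$$R(\kappa)\le1+\sqrt{\frac2{\pi e}}\,\ln\kappa.\tag{2}$$

*Moreover, as $\kappa\to\infty$,*

$$R(\kappa)=(1+o(1))\,\frac{\ln\kappa}{\ln\ln\ln\kappa}.\tag{3}$$

*Proof.* For (2), each increment of $H$ is supplied by the action that is best at the corresponding level. The left side of (1) then telescopes, and a switch from $\sigma$ to $\sigma'$ costs at most a constant times $\ln(\sigma/\sigma')$. For (3), the plan moves to a safer action slightly early. A whole group of actions whose standard deviations differ by a factor of nearly $\ln\ln\kappa$ then costs only $1+o(1)$. An explicit instance gives the matching lower bound. Appendix A.3 contains the full argument. ∎

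**Remark 1.** The best action for a level $y$ maximizes $\mu_a-z\sigma_a$, where $1-\Phi(z)=1/H(y)$. So the plan behind (2) assigns its $i$-th unit of lifetime by an index close to $\mu_a-\sigma_a\sqrt{2\ln i}$ for large $i$. It grows more cautious the longer the user stays.

**Remark 2.** Bound (2) is the useful one at realistic values of $\kappa$. Equation (3) shows that a dependence on $\kappa$ is unavoidable and gives its exact growth.

### 4.3 Hidden-Level UCB Policy

#### 4.3.1 An Oracle Policy for a Known Population

A *population vector* is a vector $G$ with $1=G_0\ge G_1\ge\dots\ge G_N\ge0$. It represents the distribution on the grid with $\mathbb P(\beta\le y_j)=G_j$. By Theorem 1, the optimal expected lifetime for this distribution is the maximum of $\langle n,G\rangle$ over plans.

Set $A_{N+1}(a)=0$. For $j=N,\dots,0$, define

$$v_j=\max_a\frac{G_j-A_{j+1}(a)}{F_a(y_j)},\qquad A_j(a)=A_{j+1}(a)+v_jF_a(y_j).\tag{4}$$

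Let $a_j$ attain the maximum, taking $a_j=a_{j+1}$ whenever possible. The policy $\pi^G$ plays $a_j$, where $j$ is the smallest index such that all outcomes so far are at least $y_j$. Let $n^G$ be the plan associated with $\pi^G$ in the proof of Theorem 1(a). It is supported on the pairs $(j,a_j)$, and is computed by solving (1) with equality.

**Theorem 3.** *The plan $n^G$ maximizes $\langle n,G\rangle$, so $\pi^G$ is Bayes-optimal. For all $j<N$,*

$$F_{a_j}(y_j)\le F_{a_{j+1}}(y_j).\tag{5}$$

*If $a_j\ne a_{j+1}$ and $G_{j+1}>0$, then $\sigma_{a_{j+1}}<\sigma_{a_j}$.*

*Proof.* The numbers $v_j$ solve the dual program. See Appendix A.4. ∎

From now on the grid is $y_j=B-j\Delta$ with $\Delta=2B/N$. The letters $c,C,C_0,C_1$ denote positive constants that depend only on $B,L,f,\sigma_{\min},\sigma_{\max}$, and $C$ may change between occurrences. Define

$$\|u\|_*=\Delta\max_{1\le k\le N}\Big|\sum_{j=1}^ku_j\Big|.$$

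For a difference of population vectors, this is the uniform distance between the integrated distribution functions.

**Lemma 2.** *Suppose that $|\mu_a|\le C$ and $\sigma_a\in[\sigma_{\min},\sigma_{\max}]$ for all actions. Then for all population vectors $G$ and $G'$,*

$$\max_{j\ge1}n_j^G+\sum_{j=1}^{N-1}|n_{j+1}^G-n_j^G|\le C\Delta,\tag{6}$$

$$\langle n^G,G\rangle-\langle n^{G'},G\rangle\le C\|G-G'\|_*.\tag{7}$$

*Proof.* Inequality (5) prevents the reneging risk from oscillating along the grid. See Appendix A.5. ∎

The constants do not depend on the number of actions, and no smoothness of $G$ is needed. This is why we can avoid the cube-root rate of estimating $G$ itself.

#### 4.3.2 The HL-UCB Policy

Let $T\ge3$, $\lambda=d\ln T$ and $N=\lceil\sqrt T\rceil$. With sums over all rounds $(x_i,r_i)$ before user $t$, define

$$V_t=\lambda I_d+\sum_ix_ix_i^\top,\qquad\hat\theta_t=V_t^{-1}\sum_ir_ix_i,\qquad\hat\phi_t=V_t^{-1}\sum_if^{-1}\big((r_i-\hat\mu_t(x_i))^2\big)x_i.$$

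Here $\hat\mu_t(x)$ is $\hat\theta_t^\top x$ clipped to $[-1,1]$. Let $\tilde\sigma_t^2(x)$ be $f(\hat\phi_t^\top x)$ clipped to $[\sigma_{\min}^2,\sigma_{\max}^2]$. Write $\|x\|_V=\sqrt{x^\top Vx}$ and put

$$w_t(x)=\min\big\{1,\ \sqrt d\,\ln T\,\|x\|_{V_t^{-1}}\big\}.$$

**Lemma 3.** *Under any policy, the following event $E$ has probability at least $1-C/T$. The total number of rounds is at most $T^2$, and for all $t\le T$ and $x\in\mathcal X_t$,*

$$|\hat\mu_t(x)-\mu(x)|+|\tilde\sigma_t(x)-\sigma(x)|\le C_1w_t(x).$$

*Proof.* We use the residual decomposition of Hsieh et al. (2019), with a martingale bound that allows adaptively chosen contexts. See Appendix A.6. ∎

Let $C_0=C_1(1+(B+1)/\sigma_{\min})$ and $\tilde\mu_t=\hat\mu_t+C_0w_t$. The *optimistic instance* of user $t$ gives context $x$ the distribution function $\tilde F_{t,x}$ of $\mathcal N(\tilde\mu_t(x),\tilde\sigma_t^2(x))$.

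The first outcome of each user also serves as a random test of the level. If $(x,r)$ is the first round of user $t$, define $\hat I_{t,0}=1$ and

$$\hat I_{t,j}=\frac{\mathbf 1\{y_j\le r<y_{j-1}\text{ and the user stays}\}}{\tilde F_{t,x}(y_{j-1})-\tilde F_{t,x}(y_j)},\qquad j\ge1.\tag{8}$$

This estimates the unobserved vector $I_t$ with entries $I_{t,j}=\mathbf 1\{\beta_t\le y_j\}$.

**Algorithm 1 (HL-UCB).** For each user $t=1,\dots,T$:

1. Form the optimistic instance.
2. Choose a population vector $\hat G_t$ closest in $\|\cdot\|_*$ to the average of $\hat I_1,\dots,\hat I_{t-1}$. For $t=1$, choose any.
3. In the optimistic instance, compute a prior-free plan $n^{t,1}$ and the plan $n^{t,2}=n^{\hat G_t}$.
4. Draw $k_t\in\{1,2\}$ with probabilities $P_t(k)\propto\exp\big(T^{-1/2}\sum_{t'<t}\langle n^{t',k},\hat I_{t'}\rangle\big)$.
5. Run $\pi(n^{t,k_t})$, with its probabilities computed in the optimistic instance, until the user leaves.
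6. Record the outcomes and $\hat I_t$.

Besides the regressions, each user requires the recursion (4) and two linear programs with $\mathcal O(|\mathcal X_t|\sqrt T)$ variables.

### 4.4 Regret Analysis

**Theorem 4.** *HL-UCB satisfies both of the following.*

*(a) For every sequence of levels in $[-B,B]$,*

$$\mathbb E\sum_{t=1}^Ts_t\ \ge\ \frac1{R(\kappa)}\sum_{t=1}^TH_t(\beta_t)-Cd\sqrt{T(\ln T)^3}.$$

*(b) If the levels are i.i.d. from any distribution on $[-B,B]$, then*

$$\mathrm{Regret}_T\le Cd\sqrt{T(\ln T)^3}.$$

*Proof.* See Appendix A.7. ∎

**Remark 3 (the ratio is optimal).** After rescaling the outcomes, any instance fits the model with $d=2$. Take contexts $(\mu_a,\sigma_a^2)$, with $\theta_*=(1,0)$, $\phi_*=(0,1)$ and $f(z)=z$. Given $R'<R(\kappa)$, choose an instance and a distribution $\nu$ whose ratio exceeds $R'$, and draw the levels from $\nu$. Every policy then falls short of $\sum_tH_t(\beta_t)/R'$ by $\Omega(T)$ in expectation, even if it knows $\theta_*$, $\phi_*$ and $\nu$.

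**Remark 4 (the rate is optimal).** Take unit variances and $\beta_t=0$. The per-round reneging probabilities of a user sum to one in expectation, so

$$H_t(0)-\mathbb Es_t=H_t(0)\,\mathbb E\sum_{i\le s_t}\Big(F_{x_i}(0)-\min_xF_x(0)\Big).$$

Each summand is at least $\Phi'(1)$ times the gap in means, and there are at least $T$ rounds in total. The $\Omega(d\sqrt T)$ lower bound for linear bandits with $T\ge d^2$ (Lattimore and Szepesvári, 2020, Theorem 24.1) therefore applies to $\mathrm{Regret}_T$.

**Remark 5.** The constant in Theorem 4 is large. Like the constant in the bound for HR-UCB, it involves inverse Gaussian tail probabilities. Theorem 2 has no such dependence.

## 5. Comparison With Fixed-Action Policies

With a known level, one action per user is optimal, and HR-UCB uses one action per user. With a hidden level, this restriction is costly even when the variances are almost equal.

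**Proposition 1.** *For every $\kappa>1$ and every integer $K\ge2$, there are an instance with $\max_a\sigma_a\le\kappa\min_a\sigma_a$ and a distribution $\nu$ for which every fixed action obtains at most $\frac2K\int H\,d\nu$.*

*Proof.* Choose distinct $c_1,\dots,c_K\in[1,\kappa]$. Let $\mu_a=-c_a/2$, $\sigma_a=1/(Mc_a)$ and $y_k=-c_k$. Then

$$\frac{\mu_a-y_k}{\sigma_a}=\frac M2\big(c_k^2-(c_a-c_k)^2\big).$$

So action $k$ is best for $y_k$, and $F_k(y_k)/F_a(y_k)\to0$ for $a\ne k$ as $M\to\infty$. Take $\nu(y_k)\propto F_k(y_k)$. Action $a$ obtains the fraction $\frac1K\sum_kF_k(y_k)/F_a(y_k)$ of $\int H\,d\nu$, and this tends to $1/K$. ∎

By Theorem 2, an adaptive policy obtains at least the fraction $1/(1+0.484\ln\kappa)$ on the same instances. Its advantage over any fixed action, or any random choice of one, is therefore unbounded.

## 6. Concluding Remarks

Hiding the satisfaction levels costs a factor that is bounded in terms of the spread of the variances alone. Learning the outcome model and the population adds only a square-root term.

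Three questions remain open. The first is the exact value of $R(\kappa)$ at finite $\kappa$. The second is the right dependence of the additive term on the length of the lifetimes. The third is how to extend Theorem 4(b) to levels whose distribution depends on the user's features. Theorem 4(a) already allows such dependence.

## A. Appendix

### A.1 Proof of Theorem 1

Run the policy on an imaginary user who never leaves. The lifetime at level $\beta$ is the first round of this run with an outcome below $\beta$.

(a) Let $\tau_j$ be the first round with an outcome below $y_j$, and let $\tau_{-1}=0$. Each $\tau_j$ has finite mean because $\min_aF_a(y_j)>0$. Let $n_{j,a}$ be the expected number of plays of $a$ in rounds $\tau_{j-1}+1,\dots,\tau_j$. Then $\mathbb E\tau_j=\sum_{i\le j}n_i$. If $a(m)$ is the action in round $m$, then

$$1=\sum_m\mathbb P(\tau_j=m)=\sum_m\mathbb E\big[\mathbf 1\{\tau_j\ge m\}F_{a(m)}(y_j)\big]=\sum_{i\le j}\sum_an_{i,a}F_a(y_j).$$

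(b) We show by induction along the list that the pair $(j,a)$ produces $n_{j,a}$ plays in expectation.

At most one outcome below $y_j$ occurs before the turn of $(j,a)$. Indeed, such an outcome is below $y_i$ for all $i\le j$, so it ends the current pair and causes all later pairs up to $(j,a)$ to be skipped. The probability that one occurs thus equals the expected number of such outcomes. By induction, this number is

$$\sum_{(i,b)\text{ before }(j,a)}n_{i,b}F_b(y_j)=1-p_{j,a}.$$

Hence $(j,a)$ is started with probability $n_{j,a}F_a(y_j)$. Once started, it lasts $1/F_a(y_j)$ rounds in expectation, which completes the induction.

Every play of $(j,a)$ is made while all earlier outcomes are at least $y_j$. A user with $\beta\le y_j$ is present for all of these plays. ∎

### A.2 Proof of Lemma 1

The plans form a compact polytope. Let $\gamma^*$ be the maximum over plans of $\min_j\sum_{i\le j}n_i/H(y_j)$. By the minimax theorem, there is a probability vector $q$ such that

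$$\sum_j\frac{q_j}{H(y_j)}\sum_{i\le j}n_i\le\gamma^*\qquad\text{for every plan }n.$$

Take $\nu(y_j)\propto q_j/H(y_j)$. Theorem 1(a) gives $R(\kappa)\ge1/\gamma^*$.

To obtain equality at every level, order the mass of a maximizing plan by its index $j$. Move the portion between cumulative masses $\gamma^*H(y_{j-1})$ and $\gamma^*H(y_j)$ to index $j$, keeping its actions. Here $H(y_{-1})=0$. Discard the remaining mass. Mass has only been postponed or discarded, so (1) still holds. ∎

### A.3 Proof of Theorem 2

Write $S=1-\Phi$ and $\psi=\Phi'$. We use the standard facts that $\psi/S$ is increasing and that $\psi(z)/S(z)\le2z$ for $z\ge1$. For $t\ge0$ we also have $\psi(z+t)\le e^{-tz}\psi(z)$ and, by integration, $S(z+t)\le e^{-tz}S(z)$.

Let $z_a(y)=(\mu_a-y)/\sigma_a$ and $z(y)=\max_az_a(y)$. Then $F_a=S(z_a)$ and $H=1/S(z)$. The function $z$ is convex, piecewise linear and strictly decreasing. As $y$ decreases, the best action changes finitely often, each time to an action with smaller standard deviation.

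**Step 1: schedules.** Let $\omega$ be the measure on $(-\infty,\infty]$ with $\omega([y,\infty])=H(y)$. Its only atom is a unit mass at $\infty$. A *schedule* is a piecewise constant map $\alpha$ from $(-\infty,\infty]$ to actions. Its *load* at $\beta$ is

$$\Lambda(\beta)=\int_{[\beta,\infty]}F_{\alpha(y)}(\beta)\,\omega(dy).$$

Suppose that $\Lambda\le\Lambda^*$ everywhere. Given levels $y_0>\dots>y_N$, set

$$n_{j,a}=\omega\{y\in[y_j,y_{j-1}):\alpha(y)=a\}/\Lambda^*,$$

using the interval $[y_0,\infty]$ for $j=0$. The left side of (1) equals $\Lambda(y_j)/\Lambda^*\le1$, and $\sum_{i\le j}n_i=H(y_j)/\Lambda^*$. By Theorem 1(b), the ratio defining $R$ is at most $\Lambda^*$ for this instance and every $\nu$. So it suffices to construct schedules of small load.

**Step 2: a telescoping bound.** Define $g(z,t)=t\psi(z+t)/S(z)$. Let $J$ be an interval with lower endpoint $u\ge\beta$, and suppose that $\alpha(y)$ is a best action for $y$ throughout $J$. Number these actions $1,\dots,k$ from the top, and let $u_1>\dots>u_{k-1}$ be the switching points. We claim that

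$$\int_JF_{\alpha(y)}(\beta)\,\omega(dy)\le H(u)F_k(\beta)+\sum_{i<k}\int_{\sigma_{i+1}}^{\sigma_i}g\Big(z(u_i),\frac{u_i-\beta}\sigma\Big)\frac{d\sigma}\sigma,\tag{9}$$

even if $J$ is extended up to and including $\infty$ using action 1.

For the extended interval, summation by parts shows that the left side equals

$$H(u)F_k(\beta)+\sum_{i<k}H(u_i)\big(F_i(\beta)-F_{i+1}(\beta)\big).$$

Actions $i$ and $i+1$ are both best for $u_i$. So $F_i(\beta)$ and $F_{i+1}(\beta)$ are the values of $S(z(u_i)+(u_i-\beta)/\sigma)$ at $\sigma=\sigma_i$ and $\sigma=\sigma_{i+1}$. Integrating the derivative in $\sigma$ gives (9).

We next show that

$$g(z,t)\le\sqrt{2/(\pi e)}=2\psi(1)\qquad\text{for }z,t\ge0.\tag{10}$$

For fixed $z$, the maximizing $t$ satisfies $t(z+t)=1$, so $t\le1$. At this $t$,

$$\frac1{g(z,t)}=\int_0^\infty\frac{\psi(z+tv)}{\psi(z+t)}\,dv=\int_0^\infty e^{-(v-1)-t^2(v-1)^2/2}\,dv\ge\int_0^\infty e^{(1-v^2)/2}\,dv=\sqrt{\frac{\pi e}2}.$$

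**Step 3: proof of (2).** Let $y^\circ=\max_a\mu_a$, so that $z(y^\circ)=0$. Below $y^\circ$, schedule the best action. On $[y^\circ,\infty]$, schedule the action that is best just below $y^\circ$. This action has mean $y^\circ$.

If $\beta<y^\circ$, apply (9) with $u=\beta$. The first term equals 1, and (10) bounds the sum by $2\psi(1)\ln\kappa$.

If $\beta\ge y^\circ$, put $t=(\beta-y^\circ)/\max_a\sigma_a$. Since $\Phi(t)\ge1/2$ and $v\psi(v)\le\psi(1)$,

$$\Lambda(\beta)\le\frac{\Phi(\kappa t)}{\Phi(t)}\le1+2\int_t^{\kappa t}\psi(v)\,dv\le1+2\psi(1)\ln\kappa.$$

**Step 4: the upper bound in (3).** Fix $\rho\ge2$ and $D\ge1$. Define $y^*$ by $z(y^*)=\sqrt{\rho D}$. On $[y^*,\infty]$, schedule any action. This part contributes at most $H(y^*)\le2e^{2\rho D}$ to any load.

Split $(-\infty,y^*)$ into *blocks* according to the value of $\lfloor\log_\rho(\sigma_a/\min_b\sigma_b)\rfloor$ for the best action $a$. The blocks are intervals, and there are at most $1+\ln\kappa/\ln\rho$ of them. On the unbounded block, schedule the best action.

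For a bounded block, let $u$ be its lower endpoint and let $b$ be the best action just above $u$. Put

$$\zeta=z(u)=z_b(u)\ge1,\qquad u^+=u+2\rho D\sigma_b/\zeta.$$

Schedule $b$ on the part of the block below $u^+$, which we call the *lower part*. Schedule the best action on the remaining *upper part*, which may be empty. All standard deviations used in the block lie in $[\sigma_b,\rho\sigma_b]$.

*A block with $u\ge\beta$.* Its lower part contributes at most $H(u)F_b(u)=1$ to $\Lambda(\beta)$.

For $y$ in the upper part and $\sigma\le\rho\sigma_b$, let $t=(y-\beta)/\sigma$. Since $z(y)\ge z_b(y)=\zeta-(y-u)/\sigma_b$, we have

$$t\ge\frac{y-u}{\rho\sigma_b}\ge\max\Big\{\frac{2D}\zeta,\ \frac{\zeta-z(y)}\rho\Big\}.$$

If $z(y)\ge\zeta/2$, the first bound gives $tz(y)\ge D$. Otherwise, the second gives $tz(y)\ge z(y)^2/\rho\ge D$. In both cases, with $z=z(y)\ge1$,

$$\frac{S(z+t)}{S(z)}\le e^{-D},\qquad g(z,t)\le2tze^{-tz}\le2De^{-D}.$$

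By (9), the upper part contributes at most $e^{-D}(1+2D\ln\rho)$.

*The block with $\beta$ in its interior.* The portion scheduled with best actions contributes at most $1+\ln\rho$, by (9) and (10). The lower part contributes only if $\beta<u^+$, and then at most

$$H(u)F_b(\beta)\le\frac{S(\zeta-2\rho D/\zeta)}{S(\zeta)}\le e^{4\rho D}.$$

The last inequality uses $\psi/S\le2\zeta$ on $(-\infty,\zeta]$.

Blocks below $\beta$ contribute nothing. Therefore

$$R(\kappa)\le\Big(1+\frac{\ln\kappa}{\ln\rho}\Big)\big(1+e^{-D}(1+2D\ln\rho)\big)+3e^{4\rho D}+1+\ln\rho.$$

For large $\kappa$, take $D=\ln\ln\ln\kappa$ and $\rho=e^D/(8D)$. Then $\ln\rho=(1+o(1))D$ and $e^{4\rho D}=\sqrt{\ln\kappa}$. This gives the upper bound in (3).

**Step 5: the lower bound in (3).** For a large integer $K$, put

$$\delta=1/\ln\ln K,\qquad\rho=3\ln K/\delta,\qquad y_j=\delta\rho^{-j}\quad(j=1,\dots,K).$$

For $M>0$, define actions $a=1,\dots,K$ by

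$$F_a(y)=S\Big(M+\frac{a\ln K-\rho^ay}M\Big).$$

These are Gaussian with $\sigma_a=M\rho^{-a}$, so the ratio of standard deviations is below $\rho^K$. As $M\to\infty$ with $K$ fixed,

$$F_a(y_j)=(1+o(1))S(M)w_{a,j},\qquad w_{a,j}=K^{-a}\exp(\delta\rho^{a-j}).$$

Take $\nu(y_j)\propto K^{-j}$. Using action $j$ at level $y_j$ gives

$$\sum_jK^{-j}H(y_j)\ge(1-o(1))Ke^{-\delta}/S(M).$$

If $a\le j$, then $w_{a,K}\ge K^{-j}$. If $a>j$, then $\delta\rho^{a-j}\ge3(a-j)\ln K$, so $w_{a,j}\ge K^{2-j}$. In either case,

$$K^{-j}\le w_{a,K}+K^{-2}w_{a,j}.$$

Multiply by $n_{j,a}$ and sum over $j$ and $a$. Apply (1) at $y_K$ to the first term, and (1) at each $y_j$ to the second. This shows that every plan satisfies

$$\sum_kK^{-k}\sum_{j\le k}n_j\le\frac K{K-1}\sum_jK^{-j}n_j\le\frac{K+1}{K-1}\cdot\frac{1+o(1)}{S(M)}.$$

By Theorem 1(a), letting $M\to\infty$ yields

$$R(\rho^K)\ge Ke^{-\delta}\,\frac{K-1}{K+1}.$$

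Given $\kappa$, choose the largest $K$ with $\rho^K\le\kappa$. Since $\ln\rho\sim\ln\ln K$, we have $K\sim\ln\kappa/\ln\ln\ln\kappa$. As $R$ is nondecreasing and $\delta\to0$, (3) follows. ∎

### A.4 Proof of Theorem 3

By (4), $A_j(a)\ge G_j$ for all $a$, with equality exactly for the maximizers. Clearly $v_N\ge0$. For $j<N$, testing $a=a_{j+1}$ gives $v_j\ge(G_j-G_{j+1})/F_{a_{j+1}}(y_j)\ge0$. Hence, for any plan,

$$\langle n,G\rangle\le\sum_{j,a}n_{j,a}A_j(a)=\sum_kv_k\sum_{j\le k}\sum_an_{j,a}F_a(y_k)\le\sum_kv_k.$$

Both inequalities are equalities for $n^G$, which proves optimality.

Suppose that $a=a_j$ differs from $b=a_{j+1}$. The tie-breaking rule gives $A_j(b)>A_j(a)$, while $A_{j+1}(b)\le A_{j+1}(a)$. Subtracting shows that $F_a(y_j)<F_b(y_j)$. This proves (5).

If also $G_{j+1}>0$, then $A_{j+1}(a)\ge A_{j+1}(b)>0$. So $F_a(y_k)\ge F_b(y_k)$ for some $k>j$. The affine function $z_a-z_b$ is thus positive at $y_j$ and nonpositive at $y_k<y_j$. Its slope $1/\sigma_b-1/\sigma_a$ must be positive. ∎

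### A.5 Proof of Lemma 2

On $[-B,B]$ we have $F_a\ge c$ and $|F_a'|,|F_a''|\le C$. Write $n=n^G$ and $q_j=F_{a_j}(y_j)\in[c,1]$.

By (5), $q_j\le q_{j+1}+C\Delta$. The decreases of the sequence $(q_j)$ therefore sum to at most $CN\Delta\le C$. Its increases exceed its decreases by at most 1, so

$$\sum_j|q_{j+1}-q_j|\le C.$$

Constraint (1) at $y_N$ gives $\sum_jn_j\le C$. Subtracting consecutive equalities in (1) gives, for $j\ge1$,

$$p_j:=n_jq_j=\sum_{i<j}n_i\big(F_{a_i}(y_{j-1})-F_{a_i}(y_j)\big).$$

Thus $p_j\le C\Delta$ and $n_j\le C\Delta$. In $p_{j+1}-p_j$, each term with $i<j$ is $n_i$ times a second difference of $F_{a_i}$, and the one new term is at most $Cn_j\Delta$. So $|p_{j+1}-p_j|\le C\Delta^2$. It follows that

$$|n_{j+1}-n_j|\le C\Delta^2+C\Delta|q_{j+1}-q_j|.$$

Summing over $j$ proves (6).

By summation by parts and (6), $|\langle n^G,u\rangle|\le C\|u\|_*$ whenever $u_0=0$. The same holds for $n^{G'}$. Since $n^{G'}$ is optimal for $G'$,

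$$\langle n^G-n^{G'},G\rangle\le\langle n^G-n^{G'},G-G'\rangle\le C\|G-G'\|_*.\qquad∎$$

### A.6 Proof of Lemma 3

Number the rounds consecutively across users, and let $\varepsilon_i=r_i-\mu(x_i)$. Each round ends a life with probability at least $\Phi(-(B+1)/\sigma_{\min})$. By Markov's inequality and a Gaussian tail bound, with probability at least $1-C/T$ there are at most $T^2$ rounds and all $|\varepsilon_i|\le C\sqrt{\ln T}$. We intersect this event with the ones below.

Let $W_i$ be either $\varepsilon_i$ or $\varepsilon_i^2-\sigma^2(x_i)$. Given the past and $x_i$, we have $\mathbb Ee^{sW_i}\le e^{Cs^2}$ for $|s|\le c$. So for fixed $v$ with $\|v\|_2\le c$, the process

$$\exp\sum_{i\le m}\big(W_iv^\top x_i-C(v^\top x_i)^2\big)$$

is a nonnegative supermartingale. Apply Ville's inequality to each point of a $cT^{-3}$-net of this ball, chosen with at most $(3T^3)^d$ points. Let $Z_t=\sum_iW_ix_i$ over the rounds before user $t$. With probability at least $1-1/T$, for all $t$ and all net points,

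$$v^\top Z_t\le C\big(\|v\|_{V_t}^2+\lambda\big).$$

Since $\|Z_t\|_2\le CT^2\ln T$ and $\|V_t\|_2\le\lambda+T^2$, this extends to the whole ball with a larger $C$. If $Z_t\ne0$, the vector $v=c\sqrt\lambda\,V_t^{-1}Z_t/\|Z_t\|_{V_t^{-1}}$ lies in the ball. Substituting it gives

$$\|Z_t\|_{V_t^{-1}}\le C\sqrt\lambda.\tag{11}$$

With $W_i=\varepsilon_i$ we have $\hat\theta_t-\theta_*=V_t^{-1}(Z_t-\lambda\theta_*)$, so $\|\hat\theta_t-\theta_*\|_{V_t}\le C\sqrt\lambda$.

Put $\delta_i=\mu(x_i)-\hat\mu_t(x_i)$. Then $|\delta_i|\le2$ and $\sum_i\delta_i^2\le\|\hat\theta_t-\theta_*\|_{V_t}^2\le C\lambda$. Moreover,

$$(r_i-\hat\mu_t(x_i))^2-\sigma^2(x_i)=\big(\varepsilon_i^2-\sigma^2(x_i)\big)+\delta_i(2\varepsilon_i+\delta_i).$$

Use (11) for the first term. For the second, use $\|\sum_ib_ix_i\|_{V_t^{-1}}\le\|b\|_2$, which holds for every real vector $b$. Since $f$ is affine, we obtain

$$\|\hat\phi_t-\phi_*\|_{V_t}\le C\sqrt{\lambda\ln T}=C\sqrt d\,\ln T.$$

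The lemma now follows from the Cauchy–Schwarz inequality. Clipping does not increase either error and keeps both bounded, and the square root is Lipschitz on $[\sigma_{\min}^2,\sigma_{\max}^2]$. ∎

### A.7 Proof of Theorem 4

All true and optimistic distributions have means in $[-1,1+C_0]$ and standard deviations in $[\sigma_{\min},\sigma_{\max}]$. On this compact family, the following hold.

- The distribution functions and densities lie in $[c,C]$ on $[-B,B]$.
- The densities are Lipschitz in the mean and standard deviation, both uniformly and in $L^1$.
- For levels in $[-B,B]$, every remaining lifetime has first and second moments at most $C$, and $H$ is $C$-Lipschitz.

Let $\mathcal F_t$ contain everything that happens before user $t$, including the earlier levels. Put $\Gamma=d(\ln T)^{3/2}$.

**Step 1: optimism.** Fix $t$ and $x$, and drop them from the notation. The inequality $\tilde F(y)\le F(y)$ is equivalent to

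$$\tilde\mu-\mu\ge(y-\mu)(1-\tilde\sigma/\sigma).$$

On $E$, the left side is at least $(C_0-C_1)w$. For $|y|\le B$, the right side is at most $(B+1)C_1w/\sigma_{\min}$, which is the same number. So on $E$, every plan of the true instance is a plan of the optimistic instance, and the optimistic informed lifetime satisfies $\tilde H_t\ge H_t$ on $[-B,B]$.

**Step 2: total estimation error.** Let $\eta_t$ be the largest value of $|\tilde\mu_t(x)-\mu(x)|+|\tilde\sigma_t(x)-\sigma(x)|$ over the contexts played for user $t$. Let $m_t\le1$ be the largest value of $\|x\|_{V_t^{-1}}^2$ over the same contexts.

We have $\det V_{t+1}\ge(1+m_t)\det V_t$. As in Abbasi-Yadkori et al. (2011), this gives on $E$

$$\sum_tm_t\le2\ln\frac{\det V_{T+1}}{\det V_1}\le2d\ln(1+T^2).$$

On $E$ we also have $\eta_t^2\le Cd(\ln T)^2m_t$, and $\eta_t\le C$ always. Hence $\mathbb E\sum_t\eta_t^2\le C\Gamma^2$. By the Cauchy–Schwarz inequality, for every $m\le T$,

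$$\sum_{t\le m}\mathbb E\eta_t\le\sum_{t\le m}\mathbb E[s_t\eta_t]\le C\Gamma\sqrt m.\tag{12}$$

**Step 3: planned and actual lifetimes.** We use the simulation argument of Kearns and Singh (2002). Condition on $\mathcal F_t$, $\beta_t$ and $k_t$. Consider the run whose first $i$ outcomes come from the true instance and whose later outcomes come from the optimistic one.

For $i=0$, its expected lifetime is at least $\langle n^{t,k_t},I_t\rangle$, by Theorem 1(b). As $i\to\infty$, its expected lifetime tends to the true one. Passing from $i-1$ to $i$ changes only the law of the $i$-th outcome, and the remaining expected lifetime is at most $C$. The change in expected lifetime is therefore at most $C$ times the expected total variation distance between the two laws on the event $\{s_t\ge i\}$. This is at most $C\,\mathbb E[\mathbf 1\{s_t\ge i\}\eta_t]$. Summing over $i$ and removing the conditioning gives

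$$\mathbb Es_t\ge\mathbb E\sum_{k=1}^2P_t(k)\langle n^{t,k},I_t\rangle-C\,\mathbb E[s_t\eta_t].\tag{13}$$

**Step 4: bias of the level estimates.** Let $\xi_t=\mathbb E[\hat I_t\mid\mathcal F_t,\beta_t]-I_t$, so that $\xi_{t,0}=0$. Condition also on the first context $x$, and fix $j\ge1$.

- If $\beta_t\le y_j$, the mean of (8) is the ratio of the true and optimistic probabilities of $[y_j,y_{j-1})$. It differs from 1 by at most $C$ times the parameter error at $x$.
- If $\beta_t\ge y_{j-1}$, then $\hat I_{t,j}=I_{t,j}=0$.
- At most one index $j$ falls in neither case, and there the mean is at most $C$.

Consequently,

$$\Delta\sum_j|\xi_{t,j}|\le C\big(\mathbb E[\eta_t\mid\mathcal F_t,\beta_t]+\Delta\big).\tag{14}$$

**Step 5: choosing between the plans.** Both plans have $n_0\le C$ and $n_j\le C\Delta$ for $j\ge1$. For $n^{t,1}$, this holds because $\gamma\le1$ and $\tilde H_t$ is Lipschitz. For $n^{t,2}$, it follows from (1) and (6). At most one entry of (8) is nonzero, and that entry is at most $C/\Delta$. So $0\le\langle n^{t,k},\hat I_t\rangle\le C$.

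For two experts with gains in $[0,C]$, exponential weights with rate $\epsilon$ has regret at most $\ln2/\epsilon+\epsilon C^2T/8$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this with $\epsilon=T^{-1/2}$ and take expectations. The plans and $P_t$ are $\mathcal F_t$-measurable. So (12) and (14) allow us to replace $\hat I_t$ by $I_t$ at a total cost of $C\Gamma\sqrt T$. Together with (12) and (13), this yields

$$\mathbb E\sum_ts_t\ge\mathbb E\sum_t\langle n^{t,k},I_t\rangle-C\Gamma\sqrt T,\qquad k=1,2.\tag{15}$$

**Step 6: proof of (a).** Let $\bar\beta$ denote $\beta$ rounded up to the grid. The optimistic instance has a ratio of standard deviations at most $\kappa$. On $E$, Lemma 1 and Step 1 give

$$\langle n^{t,1},I_t\rangle\ge\frac{\tilde H_t(\bar\beta_t)}{R(\kappa)}\ge\frac{H_t(\beta_t)}{R(\kappa)}-C\Delta.$$

The complement of $E$ costs at most $CT\cdot\mathbb P(E^c)\le C$ in total, and $T\Delta\le C\sqrt T$. Now apply (15) with $k=1$.

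**Step 7: proof of (b).** Let $G_j=\nu([-B,y_j])$, so that $\mathbb E[I_t\mid\mathcal F_t]=G$.

Under any policy, the lifetimes at $\beta$ and $\bar\beta$ differ only if the first outcome below $\bar\beta$ lies in $[\beta,\bar\beta)$. This has probability at most $C\Delta\,\ell_t^\pi(\bar\beta)\le C\Delta$. Hence $\ell_t^\pi(\beta)\le\ell_t^\pi(\bar\beta)+C\Delta$.

Let $n^G$ be computed in the optimistic instance of user $t$. On $E$, Theorem 1(a), Step 1, Theorem 3 and (7) give

$$\sup_\pi\int\ell_t^\pi\,d\nu\le\langle n^G,G\rangle+C\Delta\le\langle n^{t,2},G\rangle+C\|\hat G_t-G\|_*+C\Delta.\tag{16}$$

It remains to bound the error of $\hat G_t$. Write

$$\hat I_t-G=M_t+\mathbb E[\xi_t\mid\mathcal F_t],\qquad M_t=\hat I_t-\mathbb E[\hat I_t\mid\mathcal F_t].$$

The vectors $M_t$ are martingale differences with $\|M_t\|_*\le C$. The Azuma–Hoeffding inequality and a union bound over the $N$ partial sums give $\mathbb E\|\sum_{t\le m}M_t\|_*\le C\sqrt{m\ln T}$. The bias is bounded by (12) and (14). Since $G$ is itself a population vector, the projection in Algorithm 1 at most doubles the error. Therefore

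$$\mathbb E\|\hat G_{m+1}-G\|_*\le C\big(\Gamma/\sqrt m+\Delta\big),\qquad1\le m<T.$$

Sum (16) over $t$ and take expectations. The first user and the complement of $E$ each cost at most $C$. Since $\mathbb E\langle n^{t,2},G\rangle=\mathbb E\langle n^{t,2},I_t\rangle$, inequality (15) with $k=2$ gives $\mathrm{Regret}_T\le C\Gamma\sqrt T$. ∎
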